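# Fine Sensing Lifts the Three Curses: Exact Finite-State Equilibria of Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning among self-interested agents with private sensors appears to require beliefs about beliefs. I-POMDP Lite avoids them by predicting the other agent from the fully observable game, on the conjecture that this prediction is close to the agent's true intention when sensing is fine. We prove an equilibrium form of this conjecture. Consider a general-sum discounted stochastic game with noisy transitions and actuators, in which agents receive private signals that statistically identify the executed actions. For almost every reward function and all private state sensors with small enough error $\epsilon$, every Markov perfect equilibrium, pure or mixed, extends to an *exact* equilibrium of the partially observable game. The extension stays within $O(\epsilon)$ of the original after every private history, and no information is shared. With two agents, it consists of controllers with $O(|S||A|)$ nodes. For randomly perturbed zero-sum games, inverse-polynomial sensor error suffices, and optimal controllers can be computed to exponential precision in polynomial time. Counterexamples show that the extension can fail if actuators are perfect or actions are not monitored.

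## 1 Introduction

An agent that plans among self-interested agents must predict what they will do. In a *partially observable stochastic game* (POSG), each of them acts on observations that the others cannot see. The *interactive POMDP* (I-POMDP) [2] handles this with beliefs about the others' beliefs. Hoang and Low [1] identify three costs of doing so: the curses of **dimensionality**, **history** and **nested reasoning**. They leave open whether the first two can be lifted together while interactive beliefs are retained. Their I-POMDP Lite instead predicts the other agent from the fully observable game. They conjecture that this prediction approaches the true intention as noise vanishes, and they support the conjecture with a bound on values at reasoning level 0.

The hard case arises when reasoning is deep and the prediction is mixed. A rational agent randomizes only if it is exactly indifferent. With a noisy sensor, its belief depends on its whole private history. This gives infinitely many indifference conditions, which must be met by agents who cannot see that history. Existing results fall into two groups.

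**Planning frameworks.** Informative sensors permit quasi-polynomial approximate planning for one agent [3]. Liu and Zhang [4] extend this to games in which agents share information. Sang and Maheshwari [5] obtain approximate equilibria with finite windows, assuming that beliefs are strategy-independent and forget the past. These works do not give exact finite-state equilibria for agents who share nothing.

**Game-theoretic frameworks.** Mailath and Morris [6, 7] show that *strict* equilibria of repeated games with bounded recall survive small private monitoring noise. Mixed equilibria are known to survive when they have a special belief-free structure [8, 9, 10]. Under a wider class of perturbations than ours, many other equilibria do not [10]. Folk theorems for patient agents cover stochastic games whose state is observed [11] or publicly signaled [12]. Doraszelski and Escobar [13] show that generic Markov perfect equilibria survive payoff perturbations, with the state still public. To our knowledge, no earlier result covers generic mixed equilibria when the state is sensed privately.

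We prove such a result for any number of agents and any fixed discount factor (Theorem 2). For two agents, the equilibrium uses finite controllers (Theorem 3). Interactive beliefs then have polynomial dimension, policy size does not grow with time, and each controller is a best response to the other. In this sense all three curses are lifted without approximation. For perturbed zero-sum games, the construction is also efficient (Theorem 4).

## 2 Nested MDP under Fine Sensing

**Game Formulation.** There are $N$ agents, a finite state set $S$, finite action sets $A_i$ with product $A$, a prior $b_0$ and a discount factor $\phi\in(0,1)$. A stage in state $s$ proceeds as follows.

1. Agent $i$ privately observes $o_i\in S$ with probability $Z_i(o_i|s)$ and chooses an intended action $a_i$.
2. Its actuator executes $y_i\in A_i$ with probability $K_i(y_i|a_i)$. We write $K(y|a)=\prod_iK_i(y_i|a_i)$.
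3. It privately receives a monitoring signal $m_i$, from a finite set, with probability $M_i(m_i|y)$.
4. The next state is $s'$ with probability $T(s'|s,y)$.

All draws are conditionally independent. Agent $i$ sees only its own $o_i,a_i,m_i$ and maximizes $\mathbb E\sum_{t\ge1}\phi^{t-1}r_i(s_t,a_t)$. We assume:

- **(A1)** $T$ and $b_0$ are positive.
- **(A2)** Each matrix $K_i$ is positive and invertible.
- **(A3)** For each $i$, the distributions $M_i(\cdot|y)$, $y\in A$, are linearly independent.

Observing $y$ exactly satisfies (A3), and so does any very noisy channel of full rank. Let $\kappa>0$ bound the entries of $T$, $b_0$ and $K_i$ from below. Fix right inverses $M_i^+$ of the matrices $M_i$, with absolute row sums at most $\nu$.

Sensors are **$\epsilon$-fine** if $Z_i(s|s)\ge1-\epsilon$ for all $i,s$. We always take $\epsilon\le1/4$, so $Z_i^{-1}$ exists and has absolute row sums at most 2. In the *fully observable game*, the state is public and moves according to $P(s'|s,a)=\sum_yK(y|a)T(s'|s,y)$.

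**Nested Reasoning.** Take two agents, as in [1]. A level-0 agent responds optimally to uniformly random actions. A level-$k$ agent responds optimally to an opponent who, at each stage, draws a lower level according to given weights and acts as that level would. In the fully observable game, this defines the nested MDP policies. With private sensors, it defines the corresponding I-POMDP policies.

**Theorem 1.** *Let $|r_i|\le1$. Suppose that in every state of every nested MDP of level at most $k$, the best action beats all others by at least $\Delta$. If $\epsilon<\kappa\Delta(1-\phi)^2/16$, then every I-POMDP policy of level at most $k$ plays the nested MDP action for its current observation.*

Appendix A gives the short proof, which is a strictness argument in the spirit of [6]. Theorem 1 leaves the limit of deep reasoning open. With uniform weights, any limit of the predicted strategies is a Markov perfect equilibrium, since late levels use only best responses to the limit. If that equilibrium is mixed, the gaps $\Delta$ tend to zero. The rest of the paper treats equilibria directly.

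## 3 Planning in Hindsight

**Hindsight Formulation.** Let $\Omega=S\times A$. The *true history* before stage $t$ is the word $H=(s_1,y_1)\cdots(s_{t-1},y_{t-1})$ over $\Omega$. The law $b_H$ of $s_t$ given $H$ depends only on the last letter, and $b_\varnothing=b_0$. A *hindsight policy* $\tau_j(a|H,o)$ uses the true history and the current private observation. Define

$$\bar\tau_j(a|H,s)=\sum_oZ_j(o|s)\tau_j(a|H,o),\qquad L_\omega(H)=\sum_a\bar\tau_j(a|H,s)K_j(y_j|a)$$

for $\omega=(s,y)$. The dependence of $L_\omega$ on $j$ is suppressed. For a function $f$ of histories, write $f_\omega(H)=f(H\omega)$.

No agent knows $H$. An agent can, however, run a *controller*. This has an internal node $\xi$, draws its action from a law $\sigma(\cdot|\xi,o)$, and draws its next node from a law determined by $(\xi,o,m)$.

**Hindsight Planning.** We first find hindsight policies that keep every agent indifferent among its equilibrium actions. Sensor noise disturbs these indifferences by $O(\epsilon)$. They cannot always be restored within the same stage, since an agent may randomize in a state where nobody else does. Lemma 2 shows that they can be restored within boundedly many later stages, without disturbing any agent's incentives at those stages.

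We then dispense with hindsight. Agent $j$ keeps a linear functional $\xi$, on a suitable space of functions, such that $\xi(f)$ is an unbiased estimate of $f(H)$.

**EMULATE**$(\tau_j)$

1. Start with $\xi(f)=f(\varnothing)$.
2. On observing $o$, play $\sigma(a|\xi,o)=\xi(\tau_j(a|\cdot,o))$. Put $\ell(y_j|\xi,o)=\sum_a\sigma(a|\xi,o)K_j(y_j|a)$.
3. On receiving $m$, move to
$$\xi'(f)=f(\varnothing)+\sum_{\omega=(s,y)}Z_j^{-1}(o,s)\,M_j^+(m,y)\,\frac{\xi\big(L_\omega\cdot(f_\omega-f(\varnothing))\big)}{\ell(y_j|\xi,o)}.\tag{1}$$
4. If the function space is finite-dimensional, round $\xi'$ at random to one of finitely many nodes, preserving its mean. Return to step 2.

Lemma 1 shows that step 2 gives valid probabilities and that the other agents face exactly $\tau_j$. Update (1) is a form of inverse-probability weighting. The idea of making an opponent indifferent regardless of its beliefs comes from [8, 9]. The use of rank conditions to provide incentives through future payoffs comes from [14].

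**Time Complexity.** In a zero-sum game, hindsight values depend only on the last letter of $H$. Shapley's value iteration [15] finds them by solving $|\Omega|+1$ polynomial-size linear programs per sweep, and the error contracts by $\phi$ in each sweep. For general-sum games, we take a fully observable equilibrium as given.

## 4 Theoretical Analysis

Let $\pi$ be a stationary profile of the fully observable game, with values $V_i$ and supports $A_i(s)=\operatorname{supp}\pi_i(\cdot|s)$. Put

$$Q_i(s,a_i)=\sum_{a_{-i}}\pi_{-i}(a_{-i}|s)\Big[r_i(s,a)+\phi\sum_{s'}P(s'|s,a)V_i(s')\Big].$$

The profile is a *Markov perfect equilibrium* (MPE) if $Q_i(s,a_i)\le V_i(s)$ always, with equality on $A_i(s)$. An MPE always exists [16].

**Definition 1.** An MPE is *regular* if:

- **(R1)** $Q_i(s,a_i)<V_i(s)$ whenever $a_i\notin A_i(s)$.
- **(R2)** The square system $Q_i(s,a_i)=V_i(s)$, $a_i\in A_i(s)$, has a nonsingular Jacobian in $(\pi,V)$. Here $V$ is a free variable and $\pi$ ranges over profiles with the given supports.

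This follows the notion of regularity in [13].

**Theorem 2 (Exact Equilibrium).** *Assume (A1)–(A3) and let $\pi$ be a regular MPE. There are $\epsilon_0,C>0$ such that, for all $\epsilon$-fine sensors with $\epsilon\le\epsilon_0$, some profile of controllers has the following properties.*

*(a) After every private history ending in observation $o$, the optimal actions of agent $i$ are exactly those in $A_i(o)$, and its controller uses only these. This remains true if agent $i$ is told the true history.*

*(b) At every node, its action probabilities are within $C\epsilon$ of $\pi_i(\cdot|o)$. Its payoff is within $C\epsilon$ of $\sum_sb_0(s)V_i(s)$.*

*(c) Signals more than $k$ stages old change its action distribution by at most $2^{-k}$ in total variation.*

*For fixed dynamics and Lebesgue-almost every reward function, there are finitely many MPEs and all are regular.*

Executed actions have full support, so Bayes' rule determines beliefs at every private history. Part (a) therefore gives an exact sequential equilibrium.

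**Theorem 3 (Finite-State Controllers).** *If $N=2$, properties (a) and (b) can be achieved by controllers with at most $4|S||A|+2$ nodes each.*

The threshold $\epsilon_0$ depends on the game. For zero-sum games, we can bound it. Let $|r^0|\le1$ and

$$r_1(s,a)=-r_2(s,a)=r^0(s,a)+c_0(s)+c_1(s,a_1)+c_2(s,a_2),$$

where all the $c$'s are independent and uniform on $[-\rho,\rho]$, with $\rho\le1$.

**Theorem 4 (Polynomial-Time Planning).** *Assume (A1)–(A3) and let $\delta\in(0,1)$. Let $n\ge2$ bound the sizes of the state, action and signal sets, as well as $1/\kappa$, $\nu$, $1/(1-\phi)$, $1/\rho$ and $1/\delta$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, the following holds for all $\epsilon$-fine sensors with $\epsilon\le n^{-C}$.*

*(a) Each agent has an exactly optimal controller with $2|S||A|$ nodes. It guarantees the value of the POSG even against an opponent who is told the true history.*

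*(b) For rational $\phi$, $b_0$ and kernels, $\zeta$-optimal controllers of this size can be computed in time polynomial in $n$, $\log(1/\zeta)$ and the bit length of those data. Only polynomially many bits of the rewards are read.*

Against these controllers, the structural assumption of I-POMDP Lite holds exactly once the state is augmented with the previous state and executed action. Appendix B proves Theorems 2–4.

## 5 Examples and Discussion

One might expect more accurate actuators only to help. In fact, Theorem 2 needs actuator noise, and it also needs monitoring.

Consider the zero-sum game with $S=A_1=A_2=\{0,1\}$, uniform $b_0$, and

$$r_1(0,a)=(-1)^{a_1+a_2},\qquad r_1(1,a)=a_2-a_1.$$

For any dynamics, the value is zero. There is an MPE $\pi$ that is uniform in state 0 and plays $(0,0)$ in state 1. It clearly satisfies (R1). For (R2), averaging the linearized equations under $\pi$ forces the change in values to vanish. The matching-pennies equations then force the change in probabilities to vanish.

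Let each sensor flip the state with probability $\epsilon$, and consider two versions.

- **Perfect actuators.** Here $K_i=I$, both agents see $y$, and $T(1|s,y)=(1+s)/3$.
- **Missing monitoring.** Here (A2) holds, agent 1 sees $y$, agent 2 sees only $y_2$, and $T(1|s,y)=(1+y_1)/3$.

**Proposition 1.** *For each $\phi$ there is $c>0$ such that, if $0<\epsilon<c$, neither version has a Nash equilibrium that is within $c$ of $\pi(\cdot|o)$ after every private history.*

**Proof.** Suppose there is one. We choose two positive-probability histories of agent 1 at stage 2, both ending in observation 0.

In the first version, let them have first observations 0 and 1, respectively, and first joint action $(0,1)$. For small $c$, action 1 is strictly suboptimal for agent 2 after first observation 1. Its action therefore reveals its first observation. In the second version, let the histories differ only in $y_1$.

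In both versions, the histories give different posteriors on $s_2$. Given $s_2$, they give the same law of agent 2's private history.

Compare playing 0 with playing 1 at stage 2, in each case playing 0 forever afterwards. Let $D(s)$ be the payoff difference given $s_2=s$. It is the same function at both histories. Both plans use only actions of positive equilibrium probability, so both are optimal. Thus $D$ has mean zero under two different distributions on $\{0,1\}$, which forces $D=0$. But $D(1)=1+O(c/(1-\phi))$, a contradiction. $\square$

The second argument also applies if agent 2 sees $y_1$ and ignores it. So the controllers in Theorem 2 cannot in general be memoryless.

Our results concern sensors with one reading per state and conditionally independent errors. They produce an equilibrium near each regular MPE, and do not assert that every equilibrium of the POSG has this form.

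## 6 Conclusion

When sensing is sufficiently fine relative to the noise in the dynamics, generic fully observable equilibria predict exactly rational behavior up to $O(\epsilon)$ after every private history. Unbiased estimates of the past take the place of nested beliefs, and with two agents they fit in a small finite controller. It remains open whether finite controllers always suffice for three or more agents, and whether an inverse-polynomial noise threshold holds for perturbed general-sum games.

## A Proof of Theorem 1

Let $\beta_i(s|H,o)\propto b_H(s)Z_i(o|s)$ be the posterior on the current state. Then

$$1-\beta_i(o|H,o)\le\frac{\epsilon}{\kappa(1-\epsilon)}\le\frac{2\epsilon}{\kappa}.\tag{2}$$

We use induction on the level. The opponent applies the nested MDP prediction to its current observation, by definition at level 0 and by induction above it. If agent $i$ is told $H$, it faces an MDP with states $(H,o)$.

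Let $V,Q$ be its nested MDP values, and back up the function $(H,o)\mapsto V(o)$. This backup can be coupled with the nested MDP backup so that they differ only if a current observation, or agent $i$'s next observation, is wrong. By (2), this has probability at most $4\epsilon/\kappa$. The backups therefore differ by at most $8\epsilon/(\kappa(1-\phi))$.

By contraction, the optimal action values are within $8\epsilon/(\kappa(1-\phi)^2)<\Delta/2$ of $Q(o,\cdot)$. So the nested MDP action is uniquely optimal for every $H$. This policy does not use $H$, so it is also uniquely optimal after every private history. $\square$

## B Proofs

We give the definitions in B.1, the intermediate results in B.2, and the proofs of Theorems 2–4 in B.3.

### B.1 Definitions

**Definition 2.** Fix $\Lambda\ge2$ and pad histories on the left with blanks. Two histories that first differ at the $k$-th position from the end have distance $\Lambda^{-k}$. Let $\mathcal B$ be the Banach algebra of bounded Lipschitz functions of histories, with $\|f\|=\sup|f|+\operatorname{Lip}f$. Let $\mathcal B_1$ be the subspace of functions of the last letter, which has dimension $|\Omega|+1$. We use the same notation for vector-valued functions, with the maximum norm.

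Three facts follow directly:

- $\operatorname{Lip}f_\omega\le\operatorname{Lip}f/\Lambda$.
- If $f(\varnothing)=0$, then $\sup|f|\le\operatorname{Lip}f/\Lambda$.
- If $f\in\mathcal B_1$, then $\|f\|\le(1+2\Lambda)\sup|f|$.

**Definition 3.** A controller *emulates* $\tau_j$ if its intended action has law $\tau_j(\cdot|H,o_j)$ conditional on $H$, the current state, $o_j$ and everything the other agents have seen or chosen so far. This must hold for all strategies of the others, including those that use $H$.

**Definition 4.** Fix a regular MPE $\pi$. Let $X_i(s)$ consist of the vectors supported on $A_i(s)$ whose entries sum to zero. Put $X(s)=\prod_iX_i(s)$.

A *correction* $z=(x,w)$ assigns $x(H,o)\in X(o)$ and $w(H,o)\in\mathbb R^N$ to each pair $(H,o)$. It defines $\tau_i(\cdot|H,o)=\pi_i(\cdot|o)+x_i(H,o)$ and $v_i(H,o)=V_i(o)+w_i(H,o)$. Its Bellman errors are

$$\begin{aligned}F_\epsilon(z)(H,o)_{i,a_i}={}&-v_i(H,o)+\sum_{s,a_{-i}}\beta_i(s|H,o)\prod_{j\ne i}\bar\tau_j(a_j|H,s)\\&\times\Big[r_i(s,a)+\phi\sum_{y,s',o'}K(y|a)T(s'|s,y)Z_i(o'|s')\,v_i(H(s,y),o')\Big].\end{aligned}\tag{3}$$

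The vector $F_\epsilon(z)$ includes only the rows with $a_i\in A_i(o)$. We write $F_0$ when sensors are perfect. Then $F_0(0)=0$, and the derivative $\mathcal L$ of $F_0$ at zero is

$$(\mathcal Lz)(H,s)_{i,a_i}=(J_sx(H,s))_{i,a_i}-w_i(H,s)+\phi\sum_{y,s'}p_{i,a_i}(y|s)T(s'|s,y)\,w_i(H(s,y),s').\tag{4}$$

Here $J_s$ is the derivative of the numbers $Q_i(s,a_i)$ in the mixed actions at $s$, with $V$ fixed. The law $p_{i,a_i}(\cdot|s)$ is that of $y$ when agent $i$ intends $a_i$ and the others follow $\pi$. Condition (R2) says that $\mathcal L$ is a bijection on functions independent of $H$.

**Definition 5.** The pairs $(H,s)$ form a forest in which the children of $(H,s)$ are the pairs $(H(s,y),s')$. A *patch at $s$* is a finitely supported correction on the tree rooted at $(\varnothing,s)$ such that $\mathcal Lz=0$ away from the root. Its *residual* is the value of $\mathcal Lz$ at the root.

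A patch can be copied to the subtree rooted at any $(H,s)$. The copy affects $\mathcal Lz$ only at $(H,s)$ and at its parent.

### B.2 Intermediate Results

**Lemma 1.** *Let $\tau_j$ be a hindsight policy. Put $x_{a,o}=\tau_j(a|\cdot,o)-\pi_j(a|o)$ and suppose that $\|x_{a,o}\|\le\pi_j(a|o)$ for all $a,o$. Let $\mathcal F\subseteq\mathcal B$ be a linear space that contains the constants and all $x_{a,o}$, and is closed under every map $f\mapsto L_\omega f_\omega$.*

*(i) If $\Lambda\ge20\nu/\kappa^2$, some controller emulates $\tau_j$ and satisfies Theorem 2(c).*

*(ii) If $\dim\mathcal F=d+1\ge2$ and $\Lambda\ge20\nu d/\kappa^2$, some controller with $2d$ nodes emulates $\tau_j$.*

*In both cases, $|\sigma(a|\xi,o)-\pi_j(a|o)|\le\|x_{a,o}\|$ at every node.*

**Proof.** Give $\mathcal F_0=\{f\in\mathcal F:f(\varnothing)=0\}$ the norm $\operatorname{Lip}$. Identify a functional on $\mathcal F$ satisfying $\xi(1)=1$ with its restriction to $\mathcal F_0$, and let $|\xi|$ be the dual norm. The initial functional has norm zero.

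**I. Validity.** If $|\xi|\le1$, then $|\xi(f)|\le\|f\|$. Hence $\sigma(\cdot|\xi,o)$ is nonnegative and satisfies the stated bound. It sums to one by linearity, so $\ell\ge\kappa$.

Since $\sum_a\operatorname{Lip}x_{a,o}\le1$, we have $\operatorname{Lip}L_\omega\le1$. Take $f\in\mathcal F_0$ with $\operatorname{Lip}f\le1$, and let $g=L_\omega f_\omega$. Then $\sup|g|\le1/\Lambda$ and $\operatorname{Lip}g\le2/\Lambda$. Equation (1) gives

$$|\xi'|\le\frac{6\nu}{\kappa\Lambda}.\tag{5}$$

So the controller stays in the unit ball.

**II. Unbiasedness.** The probability of a finite play is a function of $H$ times one factor for each agent. That factor involves only $H$ and the agent's own variables. Given $H$, the agents' past private variables are therefore independent of each other and of the current state. Moreover, the conditional law of $\xi$ does not depend on the other strategies.

We show by induction that $\mathbb E[\xi(f)|H]=f(H)$. This holds at $\varnothing$. Appending $\omega=(s,y)$ multiplies agent $j$'s factor, summed over its intended action, by

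$$Z_j(o|s)\,\ell(y_j|\xi,o)\,M_j(m|y).$$

By the induction hypothesis, summing over $o,m$ and averaging over $\xi$ gives total weight $L_\omega(H)$.

Now take $f\in\mathcal F_0$ and multiply this weight by $\xi'(f)$. Summing over $m$ leaves only the terms of (1) with executed action $y$, and $\ell$ cancels. Summing over $o$ then leaves only the term with state $s$. Thus

$$\mathbb E[\xi'(f)|H\omega]=\frac{\mathbb E[\xi(L_\omega f_\omega)|H]}{L_\omega(H)}=f(H\omega).$$

The identity extends to constants. Taking $f=\tau_j(a|\cdot,o)$ proves emulation.

**III. Forgetting.** Let two functionals in the unit ball be at distance $D$. Their values on $g$ differ by at most $2D/\Lambda$, and their values of $\ell$ by at most $D$. After the same signals, their distance is at most

$$2\nu\Big(\frac{2D}{\kappa\Lambda}+\frac{3D}{\kappa^2\Lambda}\Big)\le\frac D2.$$

Their action distributions differ by at most $D/2$ in total variation, and $D\le2$. This proves (i).

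**IV. Rounding.** By Auerbach's lemma, the $d$-dimensional space $\mathcal F_0^*$ has a basis of unit vectors $e_1,\dots,e_d$ whose coordinate functionals have norm one. By (5), $|\xi'|\le1/d$, so $\xi'$ lies in the convex hull of the vectors $\pm e_k$. Use these vectors as nodes. Draw the first node with mean zero and each later node with mean $\xi'$. Parts I and II still apply, which proves (ii). $\square$

For $\mathcal F=\mathcal B_1$, the basis is explicit. On $\mathcal F_0$, take $e_\omega(f)=\Lambda f(\omega)$. The coordinate of $\xi$ along $e_\omega$ is $\xi(\mathbf 1_\omega)/\Lambda$, where $\mathbf 1_\omega$ indicates that the last letter is $\omega$.

**Lemma 2.** *For every $s$, every vector indexed by $\{(i,a_i):a_i\in A_i(s)\}$ is the residual of a patch at $s$.*

**Proof.** Call agent $i$ *free* if some patch with zero residual has $w_i\ne0$ at its root. Call it *rigid* otherwise.

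**I. Free agents.** Let $i$ be free. Choose a zero-residual patch $z^+$, at a state $s^+$, whose root values $w^+$ satisfy $w_i^+=1$. Given $g\in\mathbb R^{A_i}$, put $\lambda=K_i^{-1}g/\phi$. At each child $((s,y),s^+)$ of $(\varnothing,s)$, place a copy of $z^+$ scaled by $\lambda(y_i)/T(s^+|s,y)$.

By (4), this adds $g(a_i)$ to row $(i,a_i)$ at the root. For $k\ne i$, it adds the same number $w_k^+\sum_{a_i}\pi_i(a_i|s)g(a_i)$ to every row of agent $k$. Cancel that number by assigning it to $w_k$ at the root. It is zero when $k$ is rigid.

We can therefore change a free agent's residual arbitrarily, without changing any other residual or any rigid agent's root value.

**II. Rigid agents.** Let $I_0$ be the set of rigid agents. For $x\in X(s)$ and $w\in\mathbb R^{I_0}$, define

$$\Theta_s(x,w)=\big((J_sx)_{k,a_k}-w_k\big)_{k\in I_0,\ a_k\in A_k(s)}.$$

Suppose $\Theta_s(x,w)=0$. Place $(x,w)$ at the root and use part I to cancel the free agents' residuals. The resulting patch has zero residual, so rigidity gives $w=0$. Hence $w$ is a linear function of $\Theta_s(x,w)$.

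Now restrict (4) to corrections independent of $H$. By the preceding paragraph, its rigid rows factor through $\bigoplus_s\Theta_s$. These rows have full row rank by (R2), and $\bigoplus_s\Theta_s$ has the same number of rows. So every $\Theta_s$ is onto.

To obtain a prescribed residual, first match its rigid rows using $\Theta_s$. Then match its free rows using part I. $\square$

**Lemma 3.** *For all sufficiently large $\Lambda$, the operator $\mathcal L$ has a bounded linear right inverse on $\mathcal B$.*

**Proof.** Apply Lemma 2 to a basis. This gives linear maps $\Pi_s$ from residuals to patches, all of depth at most some $k_0$. These maps do not depend on $\Lambda$. Let $\mathcal Sf$ be the sum, over all $(H,s)$, of the copy of $\Pi_sf(H,s)$ rooted there. Then

$$(\mathcal Sf)(H)=\sum_{k\le k_0}C_k(H)f(H^{-k}),$$

where $H^{-k}$ omits the last $k$ letters. The matrix $C_k(H)$ depends only on those letters and is zero if $H$ is shorter than $k$. Deleting a letter expands distances by at most $\Lambda$, so $\mathcal S$ is bounded.

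Each copy contributes to $\mathcal L$ only at its root and at the parent of that root. Thus

$$\mathcal L\mathcal S=I+\mathcal P,\qquad\mathcal Pf=\sum_\omega P_\omega f_\omega,$$

with constant matrices $P_\omega$ independent of $\Lambda$. If $\Lambda\ge2\sum_\omega\|P_\omega\|$, then $\operatorname{Lip}\mathcal Pf\le\frac12\operatorname{Lip}f$. A Neumann series gives a function $g$, depending boundedly and linearly on $f$, with $g(\varnothing)=0$ and

$$g+\mathcal Pg-(\mathcal Pg)(\varnothing)=f-f(\varnothing).$$

So $f-\mathcal L\mathcal Sg$ is independent of $H$. Add its preimage under (R2) to $\mathcal Sg$. $\square$

**Lemma 4.** *Suppose $F_\epsilon(z)=0$ and $\|z\|=O(\epsilon)$, and the controllers of Lemma 1 emulate the policies $\tau_i$. Then Theorem 2(a) and (b) hold for small $\epsilon$.*

**Proof.** An agent who is told $H$ faces an MDP with states $(H,o)$, whose Bellman errors are given by (3). These vanish on $A_i(o)$. For any other action they equal $Q_i(o,a_i)-V_i(o)+O(\epsilon)$, uniformly in $H$, which is negative by (R1).

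So the bounded function $v_i$ solves the Bellman equation, and its maximizing actions are exactly $A_i(o)$. Every strategy confined to these actions attains $v_i$, and starting with any other action gives strictly less. The controller is confined to them because $x_{a,o}=0$ off the support. Averaging over $H$ given a private history proves (a). The bounds on $x$ and $w$ give (b). $\square$

**Lemma 5.** *For almost every $r$, there are finitely many MPEs and all are regular.*

**Proof.** This is the standard argument (cf. [13]). Fix $r$ and add $c_i(s,a_i)$ to $r_i(s,a)$. Fix supports and put $D=\sum_{i,s}|A_i(s)|$. Pairs $(\pi,V)$ with these supports form a manifold of dimension $D$.

An MPE solves $V_i(s)-Q_i(s,a_i)=c_i(s,a_i)$ on the supports, where $Q$ is computed from $r$. By Sard's theorem, almost every right-hand side is a regular value, which gives (R2). If (R1) fails, then $D+1$ coordinates of $c$ lie in a smooth image of this manifold, which is a null set.

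There are finitely many choices of supports. So for each $r$, almost every $c$ is good, and Fubini's theorem shows that almost every reward function is good.

By (R1), all MPEs near a regular one have the same supports. By (R2), a regular MPE is therefore isolated. The set of MPEs is compact, hence finite. $\square$

The next two lemmas concern Theorem 4. Call a matrix game *$(g,h,\gamma)$-stable* if:

- it has a unique saddle point;
- each action either has probability at least $g$ there, or loses at least $g$ against the opponent's saddle strategy;
- every $\gamma$-optimal strategy is within $h$ of the saddle strategy in each coordinate.

Related estimates for Gaussian perturbations appear in [17, 18]. We prove the version needed here.

**Lemma 6.** *Let $G$ have at most $n$ rows and columns, with entries in $[-B,B]$ and $B\ge1$. Add independent uniform shifts $c_1(a),c_2(k)\in[-\rho,\rho]$ to its rows and columns. For $0<g<1$ and $h,\gamma>0$, the result fails to be $(g,h,\gamma)$-stable with probability at most*

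$$p=\frac{3n^3Bg}{\rho}+\frac{6n\sqrt\gamma}{\rho h}.$$

**Proof.** We treat the maximizing row player. The other player is symmetric.

**I. Near-optimal strategies.** Fix all shifts except $u=c_1(a)$, and let $f(u)$ be the value. It is nondecreasing and 1-Lipschitz. A $\gamma$-optimal strategy $x$ satisfies $f(u\pm t)\ge f(u)-\gamma\pm tx_a$ for $t>0$. So $x_a$ lies in an interval of length

$$\frac{f(u+t)-2f(u)+f(u-t)+2\gamma}{t}.$$

Since $0\le f(u+t)-f(u)\le t$, the second difference integrates over $[-\rho,\rho]$ to at most $t^2$. With $t=\sqrt\gamma$, the expected length is at most $3\sqrt\gamma/\rho$. It exceeds $h$ with probability at most $3\sqrt\gamma/(\rho h)$.

Letting $\gamma\to0$ shows that the saddle point is almost surely unique. We include uniqueness in the two events below.

**II. Unused actions.** Suppose row $a$ is unused. Deleting it preserves the value. By uniqueness, the column saddle strategy minimizes the payoff of row $a$ among the optimal strategies of the reduced game. The loss of row $a$ is therefore $u_0-c_1(a)$, where $u_0$ does not depend on $c_1(a)$. So this row is unused with loss below $g$ with probability at most $g/(2\rho)$.

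**III. Rare actions.** Fix $c_1$ and rows $a\ne a'$. Consider the event that the optimal strategy has $0<x_a<g$ and $x_{a'}>0$. Let $v=G_{a,\cdot}-G_{a',\cdot}$, and move the column shifts along a line $c_2+tv$.

Up to a constant, a strategy $x$ then guarantees $\psi(x+t(e_a-e_{a'}))$, where

$$\psi(u)=c_1\cdot u+\min_k\big[(u^\top G)_k+c_2(k)\big].$$

If the event holds at $t$, then $x+t(e_a-e_{a'})$ is a strict local maximizer of $\psi$ on the set $\{u:\sum_l u_l=1,\ u_l\ge0\text{ for }l\ne a,a'\}$. By concavity, it is the unique global maximizer $u^*$, which does not depend on $t$. Hence $x_a=u_a^*-t$, and $t$ lies in an interval of length $g$.

If $v=0$, this shows that the event is empty. Otherwise, a cube of side $2\rho$ and dimension $m$ projects onto $v^\perp$ with volume $(2\rho)^{m-1}\|v\|_1/\|v\|_2$. The event therefore has probability at most $g\|v\|_1/(2\rho)\le gnB/\rho$.

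A union bound over players, actions and pairs of actions gives $p$. $\square$

**Lemma 7.** *In the setting of Theorem 4, let $B=4/(1-\phi)$ and let $V$ be the fully observable value. With probability at least $1-nBp/\rho$, all the matrices*

$$G_s(a)=r_1(s,a)+\phi\sum_{s'}P(s'|s,a)V(s')$$

*are $(g,h,\gamma)$-stable.*

**Proof.** Fix $s$ and the perturbations at all other states. For $u\in[-B,B]$, let $U(u)$ be the value vector of the game that stops with payoff $u$ on reaching $s$. Its coordinates are bounded by $B$, nondecreasing and 1-Lipschitz in $u$. Also $V=U(V(s))$.

Let $G(u)$ be the matrix $r^0(s,a)+\phi\sum_{s'}P(s'|s,a)U(u)(s')$ with the shifts $c_1,c_2$ added. Lemma 6 applies to it for each fixed $u$. Shapley's equation gives

$$c_0(s)=\chi(V(s)),\qquad\chi(u)=u-\operatorname{val}G(u).$$

The difference quotients of $\chi$ lie in $[1-\phi,1]$. So, given $c_1$ and $c_2$, the variable $V(s)$ has density at most $1/(2\rho)$.

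Stability is unaffected by adding $c_0(s)$ to every entry. By Fubini's theorem, $G_s$ is unstable with probability at most $\frac1{2\rho}\int_{-B}^Bp\,du=Bp/\rho$. Sum over $s$. $\square$

### B.3 Main Theorems

**Proof of Theorem 2.** Fix $\Lambda$ large enough for Lemmas 1(i) and 3, and let $\mathcal R$ be the right inverse of $\mathcal L$.

The map $F_\epsilon$ is a polynomial in the coordinates of $z$ and of the functions $z_\omega$. Its coefficients lie in $\mathcal B_1$. By (2), they differ from those of $F_0$ by $O(\epsilon)$ in norm, uniformly over $\epsilon$-fine sensors.

Put $E=F_\epsilon-\mathcal L$. Since $\mathcal B$ is a Banach algebra, $\|E(0)\|=O(\epsilon)$, and $E$ has Lipschitz constant $O(\epsilon+t)$ on the ball of radius $t\le1$. For a suitable constant $C$ and small $\epsilon$, the map $z\mapsto-\mathcal RE(z)$ is therefore a contraction of the ball of radius $C\epsilon$ into itself. Its fixed point satisfies $\mathcal Lz=-E(z)$, that is, $F_\epsilon(z)=0$.

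Once $C\epsilon$ is below every positive probability in $\pi$, Lemma 1(i) applies with $\mathcal F=\mathcal B$. It gives the controllers and part (c). Lemma 4 gives (a) and (b), and Lemma 5 gives the last assertion. $\square$

**Proof of Theorem 3.** Fix $\Lambda=20\nu(2|\Omega|+1)/\kappa^2$ and let $\{i,j\}=\{1,2\}$. Agent $i$'s rows of (3) involve only $(x_j,w_i)$, so we may treat the two agents' rows separately.

It suffices to solve agent $i$'s rows with norm $O(\epsilon)$ and to exhibit a space $\mathcal F$ for $\tau_j$ of dimension at most $2|\Omega|+2$. Lemmas 1(ii) and 4 then finish the proof. Write $J_{i,s}$ for agent $i$'s block of $J_s$.

**Case 1: no $s$ and $x\in X_j(s)$ satisfy $J_{i,s}x=\mathbf 1$.** Then $w$ is a linear function of $J_{i,s}x-w\mathbf 1$. The rank argument in part II of Lemma 2 shows that each map $(x,w)\mapsto J_{i,s}x-w\mathbf 1$ is onto.

Given $f\in\mathcal B_1$, solve $J_{i,s}x(H,s)-w(H,s)\mathbf 1=f(H,s)$ pointwise, using fixed linear right inverses. The solution lies in $\mathcal B_1$, so the remaining term of (4) is independent of $H$. Remove that term using (R2). This gives a right inverse within $\mathcal B_1$.

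The map $F_\epsilon$ also preserves $\mathcal B_1$. The contraction in the preceding proof therefore gives a solution in $\mathcal B_1$. Take $\mathcal F=\mathcal B_1$. It is closed as required, because $L_\omega\in\mathcal B_1$ and $f_\omega$ is constant.

**Case 2: $J_{i,s^+}x^+=\mathbf 1$ for some $s^+$ and $x^+\in X_j(s^+)$.** We seek a solution of the form

$$x_j(H,o)=\mu(H)\,\mathbf 1[o=s^+]\,x^+,\qquad w_i(H,o)=\mu(H)\,\mathbf 1[o=s^+].$$

Then $L_\omega=L_\omega^0+\mu L_\omega^1$ for constants $L_\omega^0,L_\omega^1$. Put

$$q_\omega(H)=L_\omega(H)\mu(H\omega),\qquad\eta(s,y)=\sum_{s'}T(s'|s,y)Z_i(s^+|s').$$

Agent $i$'s rows of (3) become $\alpha_0(H)+\mu(H)\alpha_1(H)+\Gamma_Hq(H)$, where

$$(\Gamma_Hq)_{o,a_i}=\phi\sum_{s,y}\beta_i(s|H,o)K_i(y_i|a_i)\,\eta(s,y)\,q_{(s,y)}.$$

The coefficients $\alpha_0$, $\alpha_1$ and $\Gamma$ depend only on the last letter of $H$. With perfect sensors, $\alpha_0=0$ because $\pi$ is an MPE, and $\alpha_1=0$ by the choice of $x^+$. So both are $O(\epsilon)$.

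With perfect sensors, $\Gamma_H$ is onto by (A1) and (A2). For small $\epsilon$, it therefore has uniformly bounded right inverses. Choose $q^0,q^1\in\mathcal B_1$ of size $O(\epsilon)$ with $\Gamma_Hq^k(H)=-\alpha_k(H)$ for $k=0,1$. All of agent $i$'s rows vanish if we define

$$\mu(\varnothing)=0,\qquad\mu(H\omega)=\frac{q_\omega^0(H)+\mu(H)q_\omega^1(H)}{L_\omega^0+\mu(H)L_\omega^1}.\tag{6}$$

To check this recursion, fix $\bar\mu>0$ such that $\pi_j(\cdot|s^+)+ux^+$ is a distribution for $|u|\le\bar\mu$. On this interval the denominator is at least $\kappa$. The right-hand side of (6) and its derivative in $\mu(H)$ are thus bounded by $C_1\epsilon$ for some constant $C_1$. If $C_1\epsilon\le\min(\bar\mu,1/\Lambda)$, the recursion is well defined and $|\mu|\le C_1\epsilon$.

Suppose two histories first differ at position $k\ge2$ from the end. Their last $k-2$ updates use identical maps, so their values of $\mu$ differ by at most $2C_1\epsilon\Lambda^{2-k}$. This bound also holds for $k=1$. Hence $\|\mu\|=O(\epsilon)$.

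Take $\mathcal F=\mathcal B_1+\mu\mathcal B_1$. For $f=f^0+\mu f^1$ with $f^0,f^1\in\mathcal B_1$, equation (6) gives

$$L_\omega f_\omega=f^0(\omega)L_\omega+f^1(\omega)\,(q_\omega^0+\mu q_\omega^1)\in\mathcal F.$$

Its dimension is at most $2|\Omega|+2$. $\square$

**Proof of Theorem 4.** Put $B=4/(1-\phi)$ and

$$\Lambda=\frac{20\nu|\Omega|}{\kappa^2},\qquad g=\frac{\delta\rho^2}{6n^4B^2},\qquad h=\frac{g}{8(\Lambda+nB)},\qquad\sqrt\gamma=\frac{\delta\rho^2h}{12n^2B}.$$

These numbers and their inverses are $n^{O(1)}$. By Lemma 7, all the matrices $G_s$ are stable with probability at least $1-\delta$. Assume this, and let $\pi$ consist of their saddle points.

**I. Hindsight values.** For $W\in\mathcal B_1$, consider the one-stage game in which $s\sim b_H$, each agent acts on its own observation, and the payoff is

$$r_1(s,a)+\phi\sum_yK(y|a)W(s,y).$$

Taking its value defines a $\phi$-contraction on $\mathcal B_1$ in the supremum norm. From now on, let $W$ be its fixed point.

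With perfect sensors, the fixed point is $W^0(H)=\sum_sb_H(s)V(s)$ and the payoff is $G_s(a)$. Sensor noise changes the expectation of that payoff by at most $4\epsilon B$. Hence $\sup|W-W^0|\le\epsilon B^2$.

Replace $W$ and $r_1$ by approximations with error at most $\theta\ge0$. Let $\tau_i(\cdot|H,\cdot)$ be optimal in the resulting one-stage games, chosen to depend only on the last letter.

**II. Supports.** Put $\alpha=2\theta+\epsilon B^2+4\epsilon B$. The payoff of any pair $(u_1,u_2)$ of one-stage strategies is within $\alpha$ of

$$\sum_sb_H(s)\,u_1(s)^\top G_s\,u_2(s).$$

The latter game decomposes over states. So $\tau_i(\cdot|H,s)$ is $(2\alpha/\kappa)$-optimal in $G_s$. If $\epsilon,\theta\le n^{-C}$ for a large absolute constant $C$, then $2\alpha/\kappa\le\gamma$. Thus $\tau_i$ is within $h$ of $\pi_i$.

Given observation $o$, compare an action's payoff against the opponent's $\tau$ with its payoff in $G_o$ against the saddle strategy. By (2), they differ by at most

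$$\alpha+2B(2\epsilon/\kappa+\epsilon)+nBh<g/2,$$

after increasing $C$ if necessary. Actions outside the support of $\pi_i(\cdot|o)$ lose at least $g$ in $G_o$, so $\tau_i$ never uses them. On the support,

$$\|x_{a,o}\|\le(1+2\Lambda)h\le g\le\pi_i(a|o).$$

Lemma 1(ii), with $\mathcal F=\mathcal B_1$, now gives a controller with $2|\Omega|$ nodes that emulates $\tau_i$.

**III. Guarantee.** Fix any strategy of agent 2, even one that uses $H$. By emulation, agent 1's controller ensures

$$\mathbb E[\,r_1(s,a)+\phi W(H\omega)\mid H\,]\ge W(H)-4\theta.$$

Summing with discounting, it guarantees $W(\varnothing)-4\theta/(1-\phi)$. The symmetric bound holds for agent 2. Taking $\theta=0$ shows that the POSG has value $W(\varnothing)$ and proves (a).

For (b), take $\theta=\min\{n^{-C},\zeta(1-\phi)/4\}$. Value iteration, with rewards and iterates rounded to precision $O(\theta(1-\phi))$, approximates $W$ within $\theta$ in $O(\log(B/\theta)/(1-\phi))$ sweeps. Each one-stage game is a polynomial-size linear program, and so is the choice of $M_i^+$. The controllers follow by rational arithmetic from (1) and the explicit basis given after Lemma 1. $\square$
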